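# Minimax Rates for Two-way Grouped Network Quantile Autoregression under Cross-sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way grouped network quantile (TGNQ) autoregression of Liu, Xu, Fan and Zhu gives each node one latent group as a receiver and another as a sender. For $N$ nodes, $T$ periods, $K$ quantile levels and average out-degree $\bar n$, they bound the squared error of their estimator by $O_p\{\bar n\log(NK)/T\}$. We show that the minimax rate of this error, averaged over the levels, is $\min(\bar n,m,\sqrt T)/T$, where $m\in[1,N]$ measures the dependence among responses given the past. Their estimator attains this rate with over-specified group numbers and without separation or balance of the groups. The lower bound comes from shared volatility shocks and holds even for uncorrelated responses. If the receiver groups are separated, linear programming attains the same rate. With correct group numbers, the original estimator recovers all memberships without refinement, under a signal condition whose order cannot be improved in general.

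*Keywords:* Cross-sectional dependence, Minimax rate, Network data, Quantile vector autoregression, Two-way group structure.

## 1 Introduction

Quantile autoregression (Koenker and Xiao, 2006) describes how the conditional distribution of an outcome responds to its past. Zhu et al. (2019) carried this idea to time series on a network, with coefficients common to all nodes. When nodes differ, latent groups offer a compromise between common and individual coefficients (Bonhomme and Manresa, 2015; Ke et al., 2015). The number of groups is rarely known, so error bounds under over-specification are of particular interest; see Cytrynbaum (2020) for panel regressions.

For network autoregressions of the mean, Zhu et al. (2025) allow too many groups and obtain a bound that grows with the degrees and with $\log N$. Ren et al. (2026) treat several networks, and Andreou et al. (2027) recover groups together with an unknown network. These three papers assume independent errors.

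The closest work is Liu et al. (2024), who introduce the TGNQ model. Their Theorem 1 bounds the squared coefficient error, uniformly over the quantile levels, by
$$
O_p\{\bar n\log(NK)/T\}.\tag{1.1}
$$
It assumes separated groups, balanced group sizes and restricted degrees. They observe that the factor $\bar n$ disappears for one sender group, and that this does not carry over to several. Their model allows dependent errors, which can slow quantile estimators in panels (Chiang et al., 2026) and affect the optimal rate in factor models (X. Liu, 2026).

In this work, we show that cross-sectional dependence determines how much the degrees matter. The minimax rate is
$$
r_{NT}=\frac{\min(\bar n,\,m,\,\sqrt T)}{T},\tag{1.2}
$$
where $m$ equals one under conditional independence and can always be taken to be $N$. The bound $\min(\bar n,\sqrt T)/T$ needs only a subset of the assumptions behind (1.1). The bound involving $m$ also requires that a node's regressors determine its conditional law. We further give a polynomial-time estimator and justify inference without membership refinement, a question raised in the conclusion of Liu et al. (2024).

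The proofs build on the small-ball method (Mendelson, 2015) and on offset processes (Liang et al., 2015). As in Ziemann and Tu (2022), martingale arguments control the noise, while mixing controls the curvature. Hölder-type inequalities were used for dependent sums by Janson (2004) and Pelekis et al. (2015).

Section 2 describes the model and estimators. Section 3 gives the upper and lower bounds, Section 4 treats inference, and Section 5 concludes. All proofs are in the Appendix.

## 2 Homogeneity Pursuit with Two-way Groups

### 2.1 Model and Notation

Let $(a_{ij})$ be the adjacency matrix of a known directed network without loops. Node $i$ follows the set $\mathcal N_i=\{j:a_{ij}=1\}$, of size $n_i\ge1$, and $w_{ij}=a_{ij}/n_i$. Write $\bar n$, $n_{\min}$ and $n_{\max}$ for the mean, minimum and maximum of the $n_i$.

We observe responses $Y_{it}$, $0\le t\le T$, and covariates $x_{it}\in\mathbb R^p$, with $p\ge1$ fixed. Let $\mathcal F_{t-1}$ be generated by the responses up to time $t-1$ and the covariates up to time $t$. At levels $\tau_1,\dots,\tau_K$, the TGNQ model is
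$$
Q_{it}(\tau_k\mid\mathcal F_{t-1})
=\sum_j\theta_{g_ih_j}(\tau_k)w_{ij}Y_{j,t-1}+\nu_{g_i}(\tau_k)Y_{i,t-1}+x_{it}^\top\gamma_{g_i}(\tau_k)
=\zeta_{it}^\top b_{ik}.
$$
Here $g_i\in[G]$ is a row (receiver) label and $h_j\in[H]$ is a column (sender) label. The vector $\zeta_{it}$ stacks $(Y_{j,t-1})_{j\in\mathcal N_i}$, $Y_{i,t-1}$ and $x_{it}$.

Put $\eta_g=(\nu_g,\gamma_g^\top)^\top$. Let $\psi$ collect all $\theta_{gh}(\tau_k)$ and $\eta_g(\tau_k)$, and let $\mathbb G,\mathbb H$ be the label vectors. True values carry a superscript $0$, and the true group numbers are $G_0,H_0$. The errors $\varepsilon_{itk}=Y_{it}-\zeta_{it}^\top b^0_{ik}$ satisfy $P(\varepsilon_{itk}<0\mid\mathcal F_{t-1})=\tau_k$.

The estimation error at level $\tau_k$ is
$$
D_k=\frac1N\sum_i\|\hat b_{ik}-b^0_{ik}\|^2
=\frac1N\sum_i\Big\{\sum_jw_{ij}^2|\hat\theta_{\hat g_i\hat h_j}(\tau_k)-\theta^0_{g_i^0h_j^0}(\tau_k)|^2+\|\hat\eta_{\hat g_i}(\tau_k)-\eta^0_{g_i^0}(\tau_k)\|^2\Big\}.
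$$
The bound (1.1) concerns $\max_kD_k$. We write $D=K^{-1}\sum_kD_k$. With $\|a\|_K^2=K^{-1}\sum_k\|a(\tau_k)\|^2$, the group gaps are
$$
c_G=\min_{g\ne g'}\|\eta_g^0-\eta_{g'}^0\|_K^2,\qquad
c_H=\min_{g,\;h\ne h'}\|\theta_{gh}^0-\theta_{gh'}^0\|_K^2,
$$
where an empty minimum is infinite.

### 2.2 Model Estimation

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and
$$
\mathcal L_k(\psi,\mathbb G,\mathbb H)=\frac1{NT}\sum_{i,t}\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top b_{ik}).
$$
The *TGNQ estimator* of Liu et al. (2024) minimizes $\sum_k\mathcal L_k$ over all labels and all $\psi$ with entries in $[-B,B]$.

This problem is nonconvex, so we also consider the following alternative. It first clusters individual estimates, as is common in panels (for example, Yu et al., 2022). It then gives each column its own label.

**Algorithm 1** (The Linear Programming Estimator).

- **Step I.** For each $i$ and $k$, minimize $\sum_t\rho_{\tau_k}(Y_{it}-\zeta_{it}^\top b)$ with the first $n_i$ entries of $b$ in $[-B/n_i,B/n_i]$ and the others in $[-B,B]$. Call the last $p+1$ entries $\check\eta_i(\tau_k)$.
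- **Step II.** Form $G$ row groups by single linkage on the distances $\|\check\eta_i-\check\eta_{i'}\|_K$.
- **Step III.** With these row labels and $h_j=j$ for all $j$, minimize each $\mathcal L_k$ over parameters in $[-B,B]$.

Steps I and III are linear programs, so the algorithm runs in polynomial time.

## 3 Theoretical Properties

### 3.1 Technical Conditions

The constants below do not depend on $i,k,N,T$ or $K$.

**Assumption 1** (Conditional Density). For each $i$, the process $\{(\zeta_{it},Y_{it})\}_t$ is strictly stationary. Given $\zeta_{it}$, the error $\varepsilon_{itk}$ has a density $f_{ik}(\cdot\mid\zeta_{it})$. This density and its derivative are bounded in absolute value by $\bar f$.

**Assumption 2** (Parameter Space). The entries of $\psi^0$ lie in $[-B,B]$.

**Assumption 3** (Moments). For all unit vectors $u$, we have $E|\zeta_{it}^\top u|^3\le C_0$ and $E\{f_{ik}(0\mid\zeta_{it})(\zeta_{it}^\top u)^2\}\ge\sigma_{\min}>0$.

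**Assumption 4** (Mixing). The $\beta$-mixing coefficients of $\{(\zeta_{it},Y_{it})\}_t$ satisfy $\beta_i(s)\le C_\beta\exp(-c_\beta s^{\gamma_1})$, with $c_\beta,\gamma_1>0$.

**Assumption 5** (Dynamics and Tails).

- (a) The law of $Y_{it}$ given $\mathcal F_{t-1}$ depends only on $\zeta_{it}$.
- (b) Each coordinate $Z$ of $\zeta_{it}$ satisfies $P(|Z|>u)\le2\exp\{-(u/K_z)^{\gamma_2}\}$, with $\gamma_2>0$.
- (c) We have $n_{\max}\{\log(KT)\}^\alpha\le T$, where $\alpha=2+1/\gamma_1+2/\gamma_2$.

Assumptions 1–4 follow from Assumptions 1–3 and 7(a) of Liu et al. (2024). Their Assumption 7(b) implies our 5(b). Their Assumption 8(a) implies our 5(c) for large $T$ if $K$ is at most polynomial in $T$. Assumption 5(a) is additional. It holds in the random-coefficient model used in their simulations, and it places no restriction on dependence across nodes.

We call $m\in[1,N]$ a *dependence index* if, for each $t$, the law of $(Y_{1t},\dots,Y_{Nt})$ given $\mathcal F_{t-1}$ almost surely satisfies
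$$
E\Big\{\prod_iF_i(Y_{it})\,\Big|\,\mathcal F_{t-1}\Big\}
\le\prod_i\big[E\{F_i(Y_{it})^m\mid\mathcal F_{t-1}\}\big]^{1/m}\tag{3.1}
$$
for all nonnegative Borel functions $F_i$.

By Hölder's inequality, (3.1) holds if the nodes split into $m$ classes with conditionally independent responses inside each class. This covers conditional independence ($m=1$), independent clusters of at most $m$ nodes, and arbitrary dependence ($m=N$). It also holds for a conditional Gaussian copula whose correlation matrix has largest eigenvalue at most $m$ (Chen et al., 2015, Theorem 1). Neither estimator needs to know $m$.

From now on, $m$ is any dependence index. Positive constants $C,c$ depend only on $p$, $G$ and the constants in the assumptions. In this section they do not depend on $H$.

### 3.2 Estimation Rates When $G\ge G_0$ and $H\ge H_0$

**Theorem 1.** *Let $G\ge G_0$ and $H\ge H_0$, and consider the TGNQ estimator.*

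*(a) Under Assumptions 1–4,*
$$
E(D)\le\frac{C}{NT}\sum_i\min(n_i,\sqrt T)\le\frac{C\min(\bar n,\sqrt T)}T.
$$
*(b) Under Assumptions 1–5,*
$$
E(D)\le Cr_{NT}=\frac{C\min(\bar n,m,\sqrt T)}T.
$$

The proof is in Section A.4. For bounded $K$, part (a) strengthens (1.1) under fewer assumptions, since $\max_kD_k\le KD$. It removes the logarithm and gives consistency for every $N$ and every network. Part (b) gives the degree-free rate $1/T$ whenever $m$ is bounded, even with $H=N$.

The row misclustering bound improves accordingly. Each $\hat\eta_g$ is at distance less than $\sqrt{c_G}/2$ from at most one true $\eta_{g'}^0$. Hence the fraction of nodes outside the largest true group of their estimated row group is at most $4D/c_G=O_p(r_{NT}/c_G)$.

For diverging $K$, we next control the maximum over levels. Let $\kappa\ge1$ be the smallest number such that $\max_k\|a(\tau_k)\|^2\le\kappa\|a\|_K^2$ for all differences $a=\theta^0_{gh}-\theta^0_{g'h'}$ and $a=\eta^0_g-\eta^0_{g'}$. Always $\kappa\le K$. It is bounded for fixed continuous coefficient curves evaluated on equally spaced grids of a compact interval.

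**Theorem 2.** *Suppose that Assumptions 1–5 hold and $G\ge G_0$.*

*(a) If $H\ge H_0$, the TGNQ estimator satisfies*
$$
E\max_kD_k\le C\{\kappa\min(\bar n,m)+\log K\}/T.
$$
*(b) Let $\ell=\log(NKT)$. If $n_{\max}\ell^\alpha\le T$ and $Tc_G\ge C_*(n_{\max}+\ell)$ for a sufficiently large constant $C_*$, then Algorithm 1 satisfies*
$$
E(D)\le Cr_{NT},\qquad E\max_kD_k\le C\{\min(\bar n,m)+\log K\}/T.
$$

The proof is in Section A.5. Part (b) requires no knowledge of $H_0$ and no separation of the column groups.

### 3.3 A Minimax Lower Bound

For $1\le n,m\le N$, let $\mathcal P(n,m)$ consist of all networks with $\bar n\le n$ and all TGNQ processes on them that have $G_0\le G$, $H_0\le H$ and dependence index $m$, and that satisfy Assumptions 1–5 with fixed constants.

**Theorem 3.** *Let $N,H\ge2$, let all levels lie in $[\tau_0,1-\tau_0]$ for a fixed $\tau_0>0$, and let $\{\log(KT)\}^\alpha\le\sqrt T$. If the constants defining $\mathcal P(n,m)$ are sufficiently generous, depending only on $\tau_0,p,\gamma_1,\gamma_2$, then*
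$$
c\,\frac{\min(n,m,\sqrt T)}T\le\inf_{\hat b}\sup_{\mathcal P(n,m)}E(D)\le C\,\frac{\min(n,m,\sqrt T)}T,
$$
*where the infimum is over all estimators.*

The proof is in Section A.6, and its construction explains the three terms. Changing one sender's effect by $\delta$ moves the quantiles of its $d$ followers by about $\delta/d$. If those followers share a volatility shock, together they supply only as much information as one observation of that shock. The change is then undetectable at $\delta\asymp d/\sqrt T$ and costs $\delta^2/d\asymp d/T$. The degrees, the dependence index and the bound on $\delta$ restrict $d$ to the orders $n$, $m$ and $\sqrt T$, respectively.

In this construction the response vector is sub-Gaussian, is 1-dependent over time and has diagonal covariance. Thus conditions on correlations cannot replace (3.1).

## 4 Model Inference When $G=G_0$ and $H=H_0$

Here $G_0,H_0$ are fixed with $G_0H_0>1$, and constants may also depend on $H_0$. Put $c_*=\min(c_G,c_H)$, $q_j=\sum_iw_{ij}^2$, $d_j=\sum_ia_{ij}$ and $q_{jg}=\sum_{i:g_i^0=g}w_{ij}^2$.

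**Assumption 6** (Group Overlap). Every node has a follower. For a constant $c_\pi>0$ and every $h\in[H_0]$,
$$
\sum_{j:h_j^0=h}\min_gq_{jg}\ge c_\pi N/n_{\min}.
$$

This condition allows all degrees to diverge. Some overlap is needed: if two row groups follow disjoint sets of nodes, the column labels on one set can be permuted without changing the model.

**Theorem 4.** *Suppose that Assumptions 1–6 hold, $G=G_0$, $H=H_0$ and $n_{\max}\ell^\alpha\le T$, where $\ell=\log(NKT)$. For a sufficiently large constant $C_*$, assume either*
$$
\text{(i) }\ Tc_*q_j\ge C_*m\ell\ \text{ for all }j,\qquad\text{or}\qquad
\text{(ii) }\ Tc_*q_j\ge C_*d_j\ell\ \text{ for all }j.
$$
*As $T\to\infty$, the TGNQ estimator recovers $\mathbb G^0$ and $\mathbb H^0$ up to relabeling with probability tending to one. Moreover, $D=O_p\{m/(NT)\}$.*

The proof is in Section A.7. With probability tending to one, $\hat\psi$ therefore minimizes the loss with the true memberships. Any limit law for this oracle estimator, including the one underlying Theorem 6 of Liu et al. (2024), holds without their refinement step. Condition (ii) allows arbitrary cross-sectional dependence.

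If all in- and out-degrees equal $d$, the requirement is $Tc_*\ge C_*d\min(m,d)\ell$. The next result shows that its order cannot be lowered in general when $\ell\asymp\log N$.

**Proposition 1.** *Let the levels and constants be as in Theorem 3. Suppose that $\ell^\alpha\le\sqrt T$, $2d$ divides $N$, $d^2\le N$ and $d^2\log N\le T$. There is a family of models satisfying Assumptions 1–6, with $m=n_i=d_j=d$ and $Tc_*q_j\ge c\,d\log N$, on which the worst-case probability of recovering the column partition tends to zero as $N\to\infty$, for every estimator.*

The proof is in Section A.6.

## 5 Conclusion

The minimax rate for the TGNQ model is $\min(\bar n,m,\sqrt T)/T$. Large degrees slow estimation only to the extent that responses are dependent given the past, and never beyond $T^{-1/2}$.

Some questions remain. The lower bound is a worst case over networks and group gaps, and a particular network may permit faster estimation. For diverging $K$, Assumptions 1–4 alone give control of the average error; our bounds on the maximum need the conditions of Theorem 2. Finally, the results concern the global minimizer and Algorithm 1, and do not cover the iterative algorithms of Liu et al. (2024).

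## Appendix: Technical Proofs

### A.1 Notation and Standard Tools

Every candidate error $\Delta_{ik}=b_{ik}-b^0_{ik}$ lies in
$$
\mathcal B_i=[-2B/n_i,2B/n_i]^{n_i}\times[-2B,2B]^{p+1}.
$$
This box lies in the ball of radius $R_0=2B\sqrt{p+2}$. Thus $D_k\le R_0^2$, and in the upper bounds we may assume that $T$ exceeds a constant. The side lengths of $\mathcal B_i$ have a bounded sum. Hence a random vector $S$ whose coordinates have second moments at most $\sigma^2$ satisfies
$$
E\|S\|^2\le Cn_i\sigma^2,\qquad E\sup_{\Delta\in\mathcal B_i}|S^\top\Delta|\le C\sigma.\tag{A.1}
$$

Set $\phi_{itk}(\Delta)=\rho_{\tau_k}(\varepsilon_{itk}-\zeta_{it}^\top\Delta)-\rho_{\tau_k}(\varepsilon_{itk})$ and $L_{ik}=T^{-1}\sum_t\phi_{itk}$. If $\mathcal L_k^0$ is the loss at the truth, then $\mathcal L_k-\mathcal L_k^0=N^{-1}\sum_iL_{ik}(\Delta_{ik})$. Knight's (1998) identity reads
$$
\rho_\tau(e-v)-\rho_\tau(e)=-v\{\tau-I(e<0)\}+\varphi(e,v),
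$$
where $\varphi(e,v)=(v-e)_+I(e\ge0)+(e-v)_+I(e<0)$. Define
$$
U_{ik}(\Delta)=\frac1T\sum_t\varphi(\varepsilon_{itk},\zeta_{it}^\top\Delta),\qquad
\bar U_{ik}(\Delta)=\frac1T\sum_t\int\varphi(e,\zeta_{it}^\top\Delta)f_{ik}(e\mid\zeta_{it})\,de.
$$

Besides symmetrization and contraction (Ledoux and Talagrand, 1991), we use four standard results.

- **(T1)** (Yu, 1994.) For $T_0$ observations spaced $s$ apart in a stationary process, the probability of any event differs by at most $T_0\beta(s)$ from its probability under independent copies.
- **(T2)** (Bousquet, 2002.) Let $\mathbb P_{T_0}$ be the empirical mean of an i.i.d. sample. For a separable class with $0\le g\le M$ and $Eg^2\le\sigma^2$, put $Z=\sup_g|Eg-\mathbb P_{T_0}g|$. With probability at least $1-e^{-x}$, we have $Z\le2EZ+C(\sigma\sqrt{x/T_0}+Mx/T_0)$.
- **(T3)** (Tropp, 2012.) If $X_t$ are independent positive semidefinite $q\times q$ matrices with $\|X_t\|\le M$ and $\|\sum_tEX_t\|\le\mu$, then $P(\|\sum_tX_t\|>e^2\mu)\le qe^{-\mu/M}$.
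- **(T4)** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6.) Let $X$ be a continuous process on a Euclidean space of dimension $v\ge1$, with $X(0)=0$. Suppose that $Ee^{\lambda\{X(\Delta)-X(\Delta')\}}\le e^{\lambda^2\sigma^2\|\Delta-\Delta'\|^2/2}$ for all $\lambda,\Delta,\Delta'$. Then $\sup_{\|\Delta\|\le r}|X(\Delta)|\le C\sigma r\sqrt{v+x}$ with probability at least $1-e^{-x}$.

### A.2 Curvature of the Loss

**Lemma 1.** *Under Assumptions 1–4, there are constants $c_1,C_1>0$ such that the following hold for every $i,k$.*

*(a) With probability at least $1-C/T$,*
$$
U_{ik}(\Delta)\ge2c_1\|\Delta\|^2-C\min(n_i,\sqrt T)/T\quad\text{on }\mathcal B_i.
$$
*(b) Suppose also that Assumption 5(b) holds, and let $\ell\ge\log T$ satisfy $n_i\ell^\alpha\le T$. On an event $\Omega_{ik}$ of probability at least $1-Ce^{-2\ell}$, we have $\|\sum_t\zeta_{it}\zeta_{it}^\top\|\le C_1T$ and*
$$
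2c_1\|\Delta\|^2-Ce^{-2\ell}\le\bar U_{ik}(\Delta)\le C\|\Delta\|^2\quad\text{on }\mathcal B_i.
$$

*Proof.* We suppress $i,k$ where possible, and put $\ell=\log T$ in part (a).

*Step 1: a bounded minorant.* For a unit vector $u$, let $X=\zeta^\top u$ and $x_0^2=\sigma_{\min}/(2\bar f)$. Assumption 3 and Hölder's inequality give
$$
\sigma_{\min}\le\sigma_{\min}/2+\big[E\{f(0\mid\zeta)I(|X|>x_0)\}\big]^{1/3}(\bar fC_0)^{2/3}.
$$
So $E\{f(0\mid\zeta)I(|X|>x_0)\}\ge2c_0$ for a constant $c_0>0$.

Fix $r\le R_0$ and the shell $\mathcal S_r=\{\Delta\in\mathcal B_i:r/2<\|\Delta\|\le r\}$. Put $a=r\min\{x_0/4,c_0/(\bar fR_0)\}$. For part (a), let $\omega^+=I(0\le\varepsilon\le a)$ and $\omega^-=I(-a\le\varepsilon<0)$. For part (b), replace these by their conditional expectations given $\zeta$. Then $\omega=\omega^++\omega^-\le M$, where $M=1$ in (a) and $M=2\bar fa$ in (b). In both cases,
$$
E(\omega^\pm\mid\zeta)\ge a\{f(0\mid\zeta)-\bar fa\},\qquad E(\omega^2\mid\zeta)\le2\bar fMa.
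$$

With $\chi(y)=\min\{(y-1)_+,1\}$, define
$$
g_\Delta=\omega^+\chi(\zeta^\top\Delta/a)+\omega^-\chi(-\zeta^\top\Delta/a).
$$
Each summand of $U$, respectively $\bar U$, is at least $ag_\Delta$. For $\Delta\in\mathcal S_r$ and $u=\Delta/\|\Delta\|$, the event $|X|>x_0$ implies $|\zeta^\top\Delta|\ge2a$. Hence $Eg_\Delta\ge a(2c_0-\bar fa)\ge c_0a$.

*Step 2: independent observations.* As a function of $\zeta^\top\Delta$, $g_\Delta$ vanishes at zero and is $(\omega/a)$-Lipschitz. For an i.i.d. sample of size $T_0$ and independent signs $\epsilon_t$, symmetrization, contraction and (A.1) give
$$
E\sup_{\mathcal S_r}|Eg_\Delta-\mathbb P_{T_0}g_\Delta|
\le\frac CaE\sup_{\mathcal S_r}\Big|\frac1{T_0}\sum_t\epsilon_t\omega_t\zeta_t^\top\Delta\Big|
\le C\sqrt{\frac M{aT_0}}\min(\sqrt{n_i}\,r,1).
$$
Apply (T2) with $\sigma^2=2\bar fMa$ and $x=4\ell$. With probability at least $1-e^{-4\ell}$, we obtain $\mathbb P_{T_0}g_\Delta\ge c_0a/2$ on $\mathcal S_r$, provided that
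$$
T_0\ge C(M/r)\{\min(n_i,r^{-2})+\ell\}.\tag{A.2}
$$

*Step 3: dependent observations.* Choose $s=\lceil C\ell^{1/\gamma_1}\rceil$ so that $T\beta_i(s)\le e^{-4\ell}$. Split $[T]$ into $s$ progressions of step $s$, each of length $T_0\ge T/(2s)$. If (A.2) holds, (T1) shows that the conclusion of Step 2 holds in all progressions except with probability $se^{-4\ell}+e^{-4\ell}\le2e^{-3\ell}$. On this event $U$, respectively $\bar U$, is at least $c_0a^2/2\ge2c_1\|\Delta\|^2$ on $\mathcal S_r$.

In (a), condition (A.2) holds whenever
$$
r\ge r_0=C\big[\min\{n_is/T,(s/T)^{1/3}\}+s\ell/T\big].
$$
Since $s$ is at most a power of $\log T$, we have $r_0^2\le C\min(n_i,\sqrt T)/T$. In (b), $M/r$ is constant and $T_0\ge cn_i\ell^{2+2/\gamma_2}$, so (A.2) holds for every $r$. There we put $r_0=e^{-\ell}$. Take a union bound over the $O(\ell)$ radii $r=2^{-j}R_0\ge r_0$, and use $U,\bar U\ge0$ on the remaining ball. This proves both lower bounds.

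*Step 4: the upper bounds in (b).* By Assumption 5(b) and $n_i\le T\le e^\ell$, we have $\max_t\|\zeta_t\|^2\le Cn_i\ell^{2/\gamma_2}$ except with probability $Ce^{-2\ell}$. Replace $\zeta_t$ by zero when this bound fails, and apply (T1) and (T3) to each progression with $\mu=CT_0$. The exponent in (T3) is at least $c\ell^2$, which proves the matrix bound. Finally, $\int\varphi(e,v)\,de=v^2/2$ gives $\bar U(\Delta)\le\bar fC_1\|\Delta\|^2/2$. ∎

### A.3 A Martingale Bound

Assumptions 1–5 hold in this subsection. Let
$$
\iota_{it}=I\Big(\Big\|\sum_{s\le t}\zeta_{is}\zeta_{is}^\top\Big\|\le C_1T\Big).
$$
This indicator is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. In particular, $\|\sum_t\iota_{it}\zeta_{it}\zeta_{it}^\top\|\le C_1T$ always. Define
$$
M_{ik}(\Delta)=\frac1T\sum_t\iota_{it}\big[\phi_{itk}(\Delta)-E\{\phi_{itk}(\Delta)\mid\mathcal F_{t-1}\}\big].
$$
Let $\mathcal I$ be either $[N]$, with $m_{\mathcal I}=m$, or a single node, with $m_{\mathcal I}=1$. For a linear space $V$ of stacked vectors $\Delta=(\Delta_i)_{i\in\mathcal I}$, put
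$$
Z_k(V)=\sup_{\Delta\in V}\Big\{\Big|\sum_{i\in\mathcal I}M_{ik}(\Delta_i)\Big|-c_1\|\Delta\|^2\Big\}\ge0.
$$

**Lemma 2.** *If $V$ is nonrandom and has dimension $v\ge1$, then for all $x\ge0$,*
$$
P\{Z_k(V)>Cm_{\mathcal I}(v+x)/T\}\le e^{-x}.
$$

*Proof.* Put $X(\Delta)=\sum_{i\in\mathcal I}M_{ik}(\Delta_i)$ and write $X(\Delta)-X(\Delta')=T^{-1}\sum_{i,t}e_{it}$. The check function is 1-Lipschitz. Given $\mathcal F_{t-1}$, $e_{it}$ is therefore a centered function of $Y_{it}$ with range of length at most $2v_{it}$, where $v_{it}=\iota_{it}|\zeta_{it}^\top(\Delta_i-\Delta_i')|$. By (3.1) and Hoeffding's lemma,
$$
E\big(e^{\lambda\sum_ie_{it}}\mid\mathcal F_{t-1}\big)
\le\prod_i\big\{E(e^{\lambda m_{\mathcal I}e_{it}}\mid\mathcal F_{t-1})\big\}^{1/m_{\mathcal I}}
\le e^{\lambda^2m_{\mathcal I}\sum_iv_{it}^2/2}.
$$
Thus $\exp\{\sum_{s\le t}\sum_i(\lambda e_{is}-\lambda^2m_{\mathcal I}v_{is}^2/2)\}$ is a supermartingale. Since $\sum_{i,t}v_{it}^2\le C_1T\|\Delta-\Delta'\|^2$, the condition of (T4) holds with $\sigma^2=C_1m_{\mathcal I}/T$.

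Apply (T4) at the radii $r_j=2^j\sigma\sqrt{v+x}$, $j\ge0$, with $x+j+1$ in place of $x$. All these bounds hold with probability at least $1-e^{-x}$. For $\|\Delta\|\le r_0$, they give $|X(\Delta)|\le C\sigma^2(v+x)$. For $r_{j-1}<\|\Delta\|\le r_j$, they give
$$
|X(\Delta)|-c_1\|\Delta\|^2\le\sigma^2(v+x)\big(C2^j\sqrt{j+2}-c_14^{j-1}\big)\le C'\sigma^2(v+x).\qquad\blacksquare
$$

We now combine the lemmas. Let $\Omega_i=\bigcap_k\Omega_{ik}$. On this event, Assumption 5(a) and Knight's identity give $L_{ik}=M_{ik}+\bar U_{ik}$. Off this event we use $|L_{ik}-M_{ik}|\le3A_i$ on $\mathcal B_i$, where $A_i=T^{-1}\sum_t\sup_{\mathcal B_i}|\zeta_{it}^\top\Delta|$ satisfies $EA_i^2\le C$.

Put $W_i=Ce^{-2\ell}+C(1+A_i)I(\Omega_i^c)$. For every $\Delta\in V$ with all $\Delta_i\in\mathcal B_i$, we obtain
$$
c_1\|\Delta\|^2-Z_k(V)-\sum_{i\in\mathcal I}W_i
\le\sum_{i\in\mathcal I}L_{ik}(\Delta_i)
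\le C\|\Delta\|^2+Z_k(V)+\sum_{i\in\mathcal I}W_i.\tag{A.3}
$$
If $\ell=\log(KT)$, the Cauchy–Schwarz inequality gives $EW_i\le C/T$. If $\ell=\log(NKT)$ and $n_{\max}\ell^\alpha\le T$, a union bound gives
$$
P\Big(\sum_iW_i\le C/T\Big)\ge1-C/T.\tag{A.4}
$$

### A.4 Proof of Theorem 1

*Part (a).* Write $L_{ik}(\Delta)=U_{ik}(\Delta)-S_{ik}^\top\Delta$, where
$$
S_{ik}=T^{-1}\sum_t\{\tau_k-I(\varepsilon_{itk}<0)\}\zeta_{it}.
$$
Its summands are martingale differences, so each coordinate has second moment at most $C/T$. By (A.1),
$$
E\sup_{\mathcal B_i}(S_{ik}^\top\Delta-c_1\|\Delta\|^2)
\le\min\Big\{\frac{E\|S_{ik}\|^2}{4c_1},\,E\sup_{\mathcal B_i}|S_{ik}^\top\Delta|\Big\}
\le\frac{C\min(n_i,\sqrt T)}T.
$$
Lemma 1(a), with $U_{ik}\ge0$ on the exceptional event, gives the same bound for $E\sup_{\mathcal B_i}(2c_1\|\Delta\|^2-U_{ik})$. Adding the two bounds yields
$$
E\sup_{\mathcal B_i}\{c_1\|\Delta\|^2-L_{ik}(\Delta)\}\le C\min(n_i,\sqrt T)/T.\tag{A.5}
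$$
The truth is feasible, so $\sum_{i,k}L_{ik}(\hat\Delta_{ik})\le0$. Averaging (A.5) over $i,k$ proves (a).

*Part (b).* Take $\ell=\log(KT)$ and fix $\mathbb G$. Let $V_k(\mathbb G)$ be spanned by $(b^0_{ik})_i$ and all coefficient vectors with row labels $\mathbb G$ and column labels $h_j=j$. Its dimension is at most $G(N+p+1)+1$. It contains $(\Delta_{ik})_i$ for every $H$, $\mathbb H$ and $\psi$.

Apply (A.3) both to these spaces and, node by node, to $V_i=\mathbb R^{n_i+p+1}$. For all candidates simultaneously,
$$
c_1D_k-R_k\le\mathcal L_k-\mathcal L_k^0\le CD_k+R_k,\tag{A.6}
$$
where $D_k$ is the error of the candidate and
$$
NR_k=\min\Big\{\max_{\mathbb G}Z_k(V_k(\mathbb G)),\ \sum_iZ_k(V_i)\Big\}+\sum_iW_i.
$$
By Lemma 2 and a union bound over the $G^N$ labelings, the first term in the minimum has mean at most $CmN/T$. The second has mean at most $CN\bar n/T$. Maximizing over $k$ adds at most $Cm\log K/T$ and $CN\log K/T$ to these bounds. Since $m\le N$,
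$$
ER_k\le\frac{C\min(\bar n,m)}T,\qquad
E\max_kR_k\le\frac{C\{\min(\bar n,m)+\log K\}}T.\tag{A.7}
$$
At the estimator, averaging (A.6) gives $c_1D\le K^{-1}\sum_kR_k$. Together with (a), this proves (b). ∎

### A.5 Proof of Theorem 2

*Part (a).* Keep the estimated labels. Let $\tilde\theta_{gh}$ be the $w_{ij}^2$-weighted mean of the true edge coefficients in the estimated cell $(g,h)$. Let $\tilde\eta_g$ be the mean of the true $\eta$ over the estimated row group $g$. Use zero for empty sets. This candidate is feasible, and we call its errors $\tilde D_k$.

Means minimize squared error, so $\tilde D_k\le D_k$. Also, a weighted variance is half the weighted mean of squared pairwise differences. Thus $\tilde D_k$ is a nonnegative combination of squared differences of true parameters, with weights independent of $k$. It follows that
$$
\tilde D_k\le\kappa K^{-1}\sum_{k'}\tilde D_{k'}\le\kappa D.
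$$
Given the labels, $\hat\psi$ minimizes each $\mathcal L_k$ separately. The two sides of (A.6) therefore give $c_1D_k\le C\kappa D+2R_k$. Now use Theorem 1 and (A.7).

*Part (b).* The fits in Step I satisfy $L_{ik}\le0$. Apply (A.3) to single nodes, together with (A.4) and Lemma 2 at $x=\ell$. With probability at least $1-C/T$,
$$
\max_i\|\check\eta_i-\eta^0_{g_i^0}\|_K^2\le C(n_{\max}+\ell)/T<c_G/16.
$$
On this event, every distance within a true row group is smaller than every distance between groups. Since $G\ge G_0$, single linkage returns a refinement of the true partition.

The truth is then feasible in Step III, so $\mathcal L_k\le\mathcal L_k^0$ for every $k$. Both claims follow from (A.5)–(A.7), which cover $H=N$. The exceptional event contributes at most $CR_0^2/T$. ∎

### A.6 Proofs of Theorem 3 and Proposition 1

*Step 1: the noise.* Let $\xi$ be a centered $\mathrm{Beta}(3,4)$ variable. Then $|\xi|\le1$, its density is continuously differentiable on $\mathbb R$, and $P(\xi<0)\ne1/2$. Independently, let $\Lambda$ have density $f_\Lambda(z)=2\sin^2(\pi z)I(1\le z\le2)$.

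The product $\Lambda\xi$ has density $f_0(y)=E\{\Lambda^{-1}f_\xi(y/\Lambda)\}$. This density is bounded, has a bounded derivative, and is positive in the interior of its support, which is an interval. The quantile function $Q_0$ of $\Lambda\xi$ is continuous and vanishes only at $P(\xi<0)$. Hence $Q_0(\tau)^2+Q_0(1-\tau)^2$ is bounded away from zero. Replacing $\xi$ by $-\xi$ if necessary, we have $\|Q_0\|_K^2\ge c$.

*Step 2: the models.* Fix an integer $1\le d\le N/2$ and put $J=\lfloor N/(2d)\rfloor$. Choose disjoint node sets $\mathcal U_l,\mathcal V_l$, $l\in[J]$, each of size $d$. Every node in $\mathcal U_l$ follows all of $\mathcal V_l$, and conversely. Any remaining nodes follow $\mathcal V_1$. Thus every out-degree is $d$.

Choose bits $u_j\in\{0,1\}$ on $\bigcup_l\mathcal U_l$, put $u_j=0$ elsewhere, and fix $0<\delta\le1/4$. Using independent copies of $\Lambda$ and $\xi$ for all $t\in\mathbb Z$, define
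$$
Y_{it}=\begin{cases}s_{lt}\Lambda'_{lt}\xi_{it},&i\in\mathcal V_l,\\ \Lambda_{it}\xi_{it},&i\notin\bigcup_l\mathcal V_l,\end{cases}
\qquad s_{lt}=1+\frac\delta d\sum_{j\in\mathcal U_l}u_jY_{j,t-1}\in[1/2,3/2].
$$
The covariates are an intercept and $p-1$ independent random signs. For every node and every $\tau$,
$$
Q_{it}(\tau\mid\mathcal F_{t-1})=Q_0(\tau)+\sum_j\delta Q_0(\tau)u_jw_{ij}Y_{j,t-1}.
$$
This is a TGNQ model with one row group and column labels $h_j=1+u_j$.

The conditional density of $Y_{it}$ is $s^{-1}f_0(\cdot/s)$, with $s\in[1/2,3/2]$ determined by $\zeta_{it}$. It is bounded below at the relevant quantiles. The process is stationary and 1-dependent, with bounded coordinates. Given the past and the volatility shocks, the responses are independent and centered. Their vector is therefore sub-Gaussian, and $E\zeta_{it}\zeta_{it}^\top$ is diagonal with entries bounded away from zero.

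These facts verify Assumptions 1–5 when $d\le\sqrt T$. Given the past, the responses form independent clusters of size at most $d$, so every $m\ge d$ is a dependence index.

*Step 3: testing one bit.* Enlarge the data to include the covariates, all $\xi_{it}$, all responses outside $\bigcup_l\mathcal V_l$, and the products $s_{lt}\Lambda'_{lt}$ for $0\le t\le T$. The variables other than these products have a joint law free of $u$. Given them, the products are independent with densities $s_{lt}^{-1}f_\Lambda(\cdot/s_{lt})$.

The function $\sqrt{f_\Lambda}$ is Lipschitz with compact support. The Hellinger affinity between two scales $s,s'\in[1/2,3/2]$ is thus at least $1-C(s-s')^2$. Flipping $u_j$ changes one scale per period by at most $2\delta/d$. For $\delta\le\delta_0$, a small absolute constant, the two laws of the enlarged data therefore have affinity at least $(1-C\delta^2/d^2)^{T+1}$.

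Le Cam's inequality states that $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Lemma 2.3). Under the uniform prior on the bits, it shows that any estimator satisfies
$$
P(\hat u_j\ne u_j)\ge\tfrac14\exp(-C_2T\delta^2/d^2),\tag{A.8}
$$
even if all other bits are known.

*Proof of Theorem 3.* The upper bound is Theorem 1(b). For the lower bound we use Assouad's method. Take
$$
d=\max\{1,\lfloor\min(n,m,\sqrt T)/2\rfloor\},\qquad\delta=\delta_0d/\sqrt T.
$$
The models above belong to $\mathcal P(n,m)$. Given $\hat b$, choose $\hat u_j$ by least squares from the estimated coefficients on the $d$ edges from the followers of $j$, at all levels. If $\hat u_j\ne u_j$, these edges contribute at least $\delta^2\|Q_0\|_K^2/(4d)$ to $ND$. There are $Jd\ge N/4$ free bits, and their edge sets are disjoint. By (A.8), the Bayes risk is at least $c\delta^2/d\ge c'\min(n,m,\sqrt T)/T$. ∎

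*Proof of Proposition 1.* Take $\delta^2=c'd^2\log N/T$ with $c'=\min\{\delta_0^2,1/(4C_2)\}$. Here $q_j=1/d$ and $c_*=\delta^2\|Q_0\|_K^2$, so $Tc_*q_j\ge c\,d\log N$.

Nodes in the sets $\mathcal V_l$ have a known label, so the column partition determines $u$. Reveal all but one bit in each $\mathcal U_l$. The $J$ remaining testing problems are independent. By (A.8), the Bayes probability of solving all of them is at most $(1-N^{-1/4}/4)^J$. This tends to zero because $J\ge\sqrt N/2$.

With prior probability tending to one, at least a quarter of the free bits equal one. Assumption 6 then holds with $c_\pi=1/8$. Restricting to these $u$ gives the required family. ∎

### A.7 Proof of Theorem 4

*Step 1: a preliminary rate.* We have $\sum_jq_j=\sum_in_i^{-1}\le N/n_{\min}$ and $\sum_jd_j=N\bar n$. Summing (i) or (ii) over $j$ gives, respectively,
$$
Tc_*/n_{\min}\ge C_*m\ell\qquad\text{or}\qquad Tc_*/n_{\min}\ge C_*\bar n\ell.\tag{A.9}
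$$
In either case, Theorem 1 gives $n_{\min}D/c_*=O_p(1/\ell)=o_p(1)$. The statements below hold with probability tending to one, with constants independent of $C_*$.

*Step 2: aligning the labels.* Give edge $(i,j)$ the weight $w_{ij}^2$. Each row has total weight at most $1/n_{\min}$, so Assumption 6 implies that each true row group has at least $c_\pi N$ members. At least $c_\pi N/G$ members of true group $g$ share an estimated label $g'$. Hence
$$
\|\hat\eta_{g'}-\eta_g^0\|_K^2\le GD/c_\pi<c_*/4.
$$
By separation, $g\mapsto g'$ is a bijection, and we relabel so that $g'=g$. Each wrongly labeled row now contributes at least $c_*/4$ to $ND$. There are thus $o_p(N)$ such rows, with total edge weight $o_p(N/n_{\min})$.

For each true column group $h$, there is an estimated label $h'$ such that the columns with $h_j^0=h$ and $\hat h_j=h'$ have $\sum_j\min_gq_{jg}\ge c_\pi N/(Hn_{\min})$. For every $g$, the edges from correctly labeled rows of group $g$ to these columns have weight at least $c_\pi N/(2Hn_{\min})$. Therefore
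$$
\|\hat\theta_{gh'}-\theta^0_{gh}\|_K^2\le2Hn_{\min}D/c_\pi<c_*/4.
$$
Again $h\mapsto h'$ is a bijection, and we relabel so that $h'=h$.

Let $\tilde\Delta_{ik}$ be the errors of the candidate $(\hat\psi,\mathbb G^0,\mathbb H^0)$. The last two displays imply
$$
K^{-1}\sum_k\|\tilde\Delta_{ik}\|^2\le CD\quad\text{for every }i.\tag{A.10}
$$

*Step 3: the cost of wrong labels.* Let $\mathcal R$ and $\mathcal C$ be the sets of wrongly labeled rows and columns. Let $\mathcal A$ contain the rows that belong to $\mathcal R$ or follow a column in $\mathcal C$. Put $\Gamma=K^{-1}\sum_k\sum_{i\in\mathcal A}\|\hat\Delta_{ik}\|^2\le ND$. By Step 2,
$$
\Gamma\ge\frac{c_*}4\Big(|\mathcal R|+\sum_{i\notin\mathcal R,\,j\in\mathcal C}w_{ij}^2\Big)
\ge\frac{c_*}8\Big(|\mathcal R|+\sum_{j\in\mathcal C}q_j\Big).\tag{A.11}
$$
The second inequality uses $\sum_jw_{ij}^2\le1$.

*Step 4: condition (i).* For fixed labels and a fixed level, the stacked errors lie in a linear space of dimension at most $G(H+p+1)+1$. At most $(2NGH)^s$ labelings differ from the truth in $s$ places. Apply Lemma 2 to each with $x=C(s+1)\ell$, and take a union bound over labelings, $s$ and $k$.

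The estimator has loss no larger than the truth. So (A.3) and (A.4) give
$$
ND\le Cm(s+1)\ell/T,\qquad s=|\mathcal R|+|\mathcal C|.
$$
On the other hand, (i), (A.9) and (A.11) give $ND\ge C_*ms\ell/(8T)$. For large $C_*$, this forces $s=0$.

*Step 5: condition (ii).* For one node, one level and fixed labels of its neighbors, the errors lie in a linear space of dimension at most $H+p+2$. At most $(NH)^s$ such labelings have $s$ wrong entries. Lemma 2, a union bound, (A.3) and (A.4) give, for all nodes, levels and candidates,
$$
c_1\|\Delta_{ik}\|^2-\frac{C(s_i+1)\ell}T\le L_{ik}(\Delta_{ik})\le C\|\Delta_{ik}\|^2+\frac{C(s_i+1)\ell}T.\tag{A.12}
$$
Here $s_i$ counts the candidate's wrong column labels in $\mathcal N_i$.

Put $S=|\mathcal R|+\sum_{j\in\mathcal C}d_j$. For the estimator, $\sum_is_i\le S$ and $|\mathcal A|\le S$. By (ii), (A.9) and (A.11),
$$
ND\ge\Gamma\ge C_*S\ell/(8T).\tag{A.13}
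$$
Comparing the estimator with the truth in (A.12) gives $ND\le C(S+N)\ell/T$. For large $C_*$, (A.13) absorbs the term in $S$, leaving $D\le C\ell/T$.

Now compare the estimator with $(\hat\psi,\mathbb G^0,\mathbb H^0)$. Their losses agree outside $\mathcal A$, so
$$
\sum_k\sum_{i\in\mathcal A}L_{ik}(\hat\Delta_{ik})\le\sum_k\sum_{i\in\mathcal A}L_{ik}(\tilde\Delta_{ik}).
$$
By (A.10) and (A.12), $\Gamma\le C|\mathcal A|D+CS\ell/T\le C'S\ell/T$. For large $C_*$, this and (A.13) force $S=0$.

*Step 6: the rate.* Once the labels are correct, $(\hat\Delta_{ik})_i$ lies in a nonrandom space $V_k^0$ of bounded dimension. By (A.3) and (A.4),
$$
c_1ND\le K^{-1}\sum_kZ_k(V_k^0)+C/T.
$$
Lemma 2 bounds the mean of the right side by $Cm/T$. Hence $D=O_p\{m/(NT)\}$. ∎
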